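# A short proof of the spiked approximation and the phase transition for modularity matrices of dense heterogeneous networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tiomoko Ali and Couillet studied the α-normalized modularity matrix of the dense degree-corrected stochastic block model, with class weights $1+O(n^{-1/2})$. They showed that it is close in operator norm to a spiked random matrix, and they found the threshold at which communities create isolated eigenvalues. We give short, self-contained proofs of both results under the same assumptions. The approximation comes from one exact identity, which replaces the Taylor expansions. The threshold comes from counting walks, the sharp bound on the noise being reduced to a one-step inequality. We also correct the printed formula for the position of the isolated eigenvalues.

## I. INTRODUCTION

Spectral methods look for the communities of a network in the eigenvectors attached to isolated eigenvalues. When degrees vary widely, the outcome depends on how the matrix is normalized. For dense graphs drawn from the degree-corrected stochastic block model (DCSBM) [4], Tiomoko Ali and Couillet [1] analyzed the family $L_\alpha\propto D^{-\alpha}BD^{-\alpha}$, where $B$ is the modularity matrix and $D$ the degree matrix. Their Theorem 1 approximates $L_\alpha$ by a matrix with independent entries plus a perturbation of finite rank. Their Theorem 2 deduces a detectability threshold.

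The proofs are sketched in [1] and developed in [2], [3]. They face two obstacles. First, $B$ is a difference of two matrices whose norms exceed its own by a factor of order $\sqrt n$. This is handled by expanding each factor of $L_\alpha$, multiplying the expansions and collecting the surviving terms. Second, the noise has a variance profile, and one needs both its resolvent and its exact limiting norm. Results of this kind follow from local laws [5]. The norm can also be obtained by enumerating the shapes of long walks and approximating the profile by step functions [6].

This article simplifies both steps.

- Since $B1_n=0$, an oblique projection along $1_n$ leaves $B$ unchanged. We choose one that annihilates the dominant part of the adjacency matrix. The large terms then cancel exactly, and nothing has to be expanded.
- We attach a potential to each walk so that high moments of the noise can be bounded one step at a time. This gives the sharp norm bound with no enumeration of shapes and no local law.

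Several ingredients are borrowed. The relation $B1_n=0$ is classical (see [7]). The three types of steps in Lemma 2 follow Füredi and Komlós [8], and the expression bounding the norm is the diagonal case of the one in Lehner's formula [9]. Lemma 1 is Wigner's moment argument; for the tree expansion with a variance profile, see [10]. The final determinant argument is that of [11]. The plan of combining it with a norm bound and fixed powers of the noise appears in [12], for variance profiles with constant row sums, a condition which generally fails here.

We use only textbook facts: the law of large numbers, Borel–Cantelli, the method of moments, Hoeffding's inequality, nets of the sphere, Weyl's inequalities and Hurwitz's theorem. The eigenvector theorem of [1] and its estimator of the optimal α are outside our scope.

*Notations:* $\mathcal D(x)$ is the diagonal matrix with diagonal $x$, and $1_n$ is the all-ones vector. The indicator vector of class $\mathcal C_a$ is $j_a$, and $J=[j_1,\dots,j_K]$. For matrices, $\|\cdot\|$, $O(\cdot)$ and $o(\cdot)$ refer to the operator norm.

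## II. MAIN RESULTS

### A. Model and assumptions

The $n$ nodes are split into a fixed number $K$ of classes $\mathcal C_a$, of sizes $n_a$. The adjacency matrix $A$ is symmetric with zero diagonal. Given weights $q=(q_1,\dots,q_n)^T$, its entries above the diagonal are independent Bernoulli variables of parameter $P_{ij}=q_iq_jC_{ab}$, for $i\in\mathcal C_a$ and $j\in\mathcal C_b$. Fix $\alpha\in[0,1]$, let $d=A1_n$, $D=\mathcal D(d)$, $D_q=\mathcal D(q)$, and set

$$B=A-\frac{dd^T}{d^T1_n},\qquad L_\alpha=n^{2\alpha-\frac12}D^{-\alpha}BD^{-\alpha}.\tag{1}$$

**Assumption 1.** As $n\to\infty$:

1. $C_{ab}=1+M_{ab}/\sqrt n$, where $M$ is symmetric and $M=O(1)$;
2. the $q_i$ are i.i.d. with law $\mu$, compactly supported in $(0,1)$, of mean $m_\mu$;
3. $n_a/n\to c_a>0$. We write $c=(c_1,\dots,c_K)^T$.

Almost surely, $\frac1n\sum_{i\in\mathcal C_a}\delta_{q_i}\to c_a\mu$ weakly for each $a$. We condition throughout on weights in $\operatorname{supp}\mu$ with this property, and put

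$$X=A-\mathbb EA,\qquad W=\frac{D_q^{-\alpha}XD_q^{-\alpha}}{\sqrt n},\qquad V=\frac{D_q^{1-\alpha}J}{\sqrt n}.$$

(Giving $X$ the diagonal entries $-P_{ii}$ instead would change $\tilde L_\alpha$ below by only $O(n^{-1/2})$.)

### B. Preliminary results

We derive the spiked approximation in three steps.

*Rough bounds.* For unit vectors $x,x'$, Hoeffding's inequality gives $\mathbb P(|x^TXx'|>t)\le2e^{-t^2}$. Apply it with $t=2\sqrt n$ on a $\frac14$-net of the sphere with at most $9^n$ points, on which $\|X\|\le2\max|x^TXx|$. Apply it also with $t=\log n$ to the coordinate vectors and $1_n/\sqrt n$. By Borel–Cantelli, almost surely for large $n$,

$$\|X\|\le4\sqrt n,\qquad\|X1_n\|_\infty\le\sqrt n\log n,\qquad|1_n^TX1_n|\le n\log n.\tag{2}$$

Hence the matrix

$$E\equiv A-qq^T=X+\frac{D_qJMJ^TD_q}{\sqrt n}-\mathcal D(\{P_{ii}\})$$

is $O(\sqrt n)$, and $D/n=m_\mu D_q+o(1)$. In particular no node is isolated, and $d^T1_n\sim m_\mu^2n^2$.

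*The identity.* Let $R=I_n-1_nq^T/(q^T1_n)$, which is $O(1)$. As $B1_n=0$, we have $B=R^TBR$. As $R^Tq=0$, we have $R^TA=R^TE$, and so $R^Td=R^TE1_n$. Therefore

$$\boxed{\,B=R^T\Big(E-\frac{E1_n1_n^TE}{d^T1_n}\Big)R\,}\tag{3}$$

The fraction has norm at most $n\|E\|^2/(d^T1_n)=O(1)$. Thus $B=R^TER+O(1)$.

*Normalization.* Since $B/\sqrt n$ is bounded, replacing $D/n$ by $m_\mu D_q$ in (1) costs $o(1)$. Define the bounded vectors

$$v=V1_K,\qquad w=\frac{\sqrt n\,D_q^\alpha1_n}{q^T1_n},\qquad y=Ww=\frac{D_q^{-\alpha}X1_n}{q^T1_n}.$$

Then $RD_q^{-\alpha}=D_q^{-\alpha}(I_n-wv^T)$, so that

$$m_\mu^{2\alpha}L_\alpha=(I_n-vw^T)(W+VMV^T)(I_n-wv^T)+o(1).$$

By (2), $w^TWw=\sqrt n\,1_n^TX1_n/(q^T1_n)^2\to0$. Also $V^Tw=J^Tq/(q^T1_n)\to c$, whence $(I_n-vw^T)V=V_0+o(1)$ with $V_0=V(I_K-1_Kc^T)$. We are left with

$$m_\mu^{2\alpha}L_\alpha=W+V_0MV_0^T-vy^T-yv^T+o(1).\tag{4}$$

Written in block form, this is Theorem 1 of [1], whose proof is now complete.

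**Theorem 1.** *Under Assumption 1, $\|L_\alpha-\tilde L_\alpha\|\to0$ almost surely, where*

$$\tilde L_\alpha=\frac1{m_\mu^{2\alpha}}\Big(\frac{D_q^{-\alpha}XD_q^{-\alpha}}{\sqrt n}+U\Lambda U^T\Big),\qquad U=\Big[\frac{D_q^{1-\alpha}J}{\sqrt n},\ \frac{D_q^{-\alpha}X1_n}{q^T1_n}\Big],$$

$$\Lambda=\begin{bmatrix}(I_K-1_Kc^T)M(I_K-c1_K^T)&-1_K\\-1_K^T&0\end{bmatrix}.$$

### C. Eigenstructure of $L_\alpha$

To find the isolated eigenvalues, we first describe the bulk. The entries of $W$ are $O(n^{-1/2})$, and for $i\ne j$,

$$\mathbb EW_{ij}^2=\frac{s(q_i,q_j)}n+O(n^{-3/2}),\qquad s(q,p)=(qp)^{1-2\alpha}-(qp)^{2-2\alpha}>0.$$

Write $s[f](q)=\int s(q,p)f(p)\mu(dp)$, and define nonnegative functions on $\operatorname{supp}\mu$ by

$$t_0=1,\qquad t_1=0,\qquad t_{k+2}=\sum_{l=0}^kt_l\,s[t_{k-l}].\tag{5}$$

They vanish for odd $k$. For even $k$, $t_k(q)$ is a sum over rooted plane trees with $k/2$ edges. Each tree contributes the product of $s$ over its edges, with the root labelled $q$ and the other labels integrated against $\mu$. Indeed, cutting the first edge at the root gives (5).

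**Lemma 1 (Limiting spectral distribution).** *Let $f,f'$ be continuous on $\operatorname{supp}\mu$, and let $x=f(D_q)j_a/\sqrt n$ and $x'=f'(D_q)j_b/\sqrt n$. Under Assumption 1, for each $k\ge0$, almost surely,*

$$x^TW^kx'\to\delta_{ab}\,c_a\int ff't_k\,d\mu,\qquad\frac1n\operatorname{tr}W^k\to\int t_k\,d\mu.$$

*The spectral distributions of $W$ and $m_\mu^{2\alpha}L_\alpha$ converge almost surely to the symmetric, compactly supported law with moments $\int t_k\,d\mu$.*

*Proof.* Both quantities are sums over walks of length $k$, with terms of size $O(n^{-1-k/2})$. A term has zero mean unless each of its edges is used at least twice, and the walk then has at most $k/2+1$ vertices. Walks with fewer vertices contribute $O(n^{-1/2})$ in total. A walk with exactly $k/2+1$ vertices crosses each edge of a tree twice, so it is closed and is the contour of a rooted plane tree. Summing over labels shows that the means have the stated limits.

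The fourth central moment is a sum over quadruples of walks, with terms of size $O(n^{-4-2k})$. A term vanishes unless every edge is used at least twice overall and every walk shares an edge with another. The union of the walks then has at most $2k$ edges and two components, hence at most $2k+2$ vertices. The fourth central moment is therefore $O(n^{-2})$, and Borel–Cantelli applies.

The last assertion follows because $\|W\|=O(1)$ by (2) and the perturbation in (4) has bounded rank. ∎

Let $S$ be the right edge of this law, so that $\int t_k\,d\mu\le S^k$. For complex $|z|>S$, the series $g_z=\sum_kt_kz^{-k-1}$ converges in $L^1(\mu)$, and (5) becomes

$$g_z\,(z-s[g_z])=1\quad\mu\text{-a.e.}\tag{6}$$

Put $\langle f\rangle_z=\int fg_z\,d\mu$ and $e_j^\alpha(z)=-\langle q^{j-2\alpha}\rangle_z$. By (6),

$$e_j^\alpha(z)=\int\frac{q^{j-2\alpha}\,\mu(dq)}{-z-e_1^\alpha(z)q^{1-2\alpha}+e_2^\alpha(z)q^{2-2\alpha}},\qquad j=1,2.$$

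These functions are analytic, and have positive imaginary part far up the imaginary axis. They are thus the functions that [1] defines through this system.

We next show that the noise has no eigenvalues away from $[-S,S]$. The tool is the following nonasymptotic bound.

**Lemma 2.** *Let $Y$ be a real symmetric matrix with zero diagonal, whose entries above the diagonal are independent, centered and bounded by $b$ in absolute value. For $\gamma_1,\dots,\gamma_n>0$, put*

$$\zeta=\max_i\Big(\frac1{\gamma_i}+\sum_j\mathbb EY_{ij}^2\,\gamma_j\Big),\qquad\kappa=\max_{i,j}\sqrt{\gamma_j/\gamma_i}.$$

*Then $\mathbb E(Y^\ell)_{rr}\le(\zeta+\kappa b\ell^2)^\ell$ for all $r$ and all $\ell\ge1$.*

*Proof.* Consider walks without loops that start from $r$. Give each step $i\to j$ a type and a weight:

- *opening*, of weight $\mathbb EY_{ij}^2$, if $j$ has not yet been visited; the edge $ij$ becomes open;
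- *closing*, of weight $1$, if the edge $ij$ is open; it then ceases to be open;
- *neutral*, of weight $b$, otherwise.

The weight of a walk is the product of the weights of its steps. If a walk ends with an open edge, that edge was used only once, and the product of entries along the walk has mean zero. Otherwise, bounding the entries at neutral steps by $b$ shows that this mean is at most the weight.

At any time, let $k_u$ be the number of open edges at the vertex $u$, plus one if the walk is at $u$. Define the potential

$$\Phi=\prod_u\varphi(k_u)\,\gamma_u^{k_u/2},$$

where $\varphi(0)=\varphi(1)=1$ and $\varphi(k)=(k-1)\varphi(k-2)$. The sequence $\varphi$ is nondecreasing, so $\varphi(k+1)\le\varphi(k+2)=(k+1)\varphi(k)$.

Take a walk of length less than $\ell$ that ends at $i$, and add a step $i\to j$.

- An opening step leaves $k_i$ unchanged and raises $k_j$ from $0$ to $2$. It multiplies $\Phi$ by $\gamma_j$.
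- There are $k_i-1$ closing steps. Each lowers $k_i$ by $2$ and leaves $k_j$ unchanged. It multiplies $\Phi$ by $1/((k_i-1)\gamma_i)$.
- There are at most $\ell$ neutral steps. Each lowers $k_i$ by $1$ and raises $k_j<\ell$ by $1$. It multiplies $\Phi$ by at most $\kappa\ell$.

Summed over all possible steps, the product of weight and potential is therefore multiplied by at most

$$\sum_j\mathbb EY_{ij}^2\,\gamma_j+\frac1{\gamma_i}+\kappa b\ell^2\le\zeta+\kappa b\ell^2.$$

Initially $\Phi=\sqrt{\gamma_r}$, so the sum of this product over all walks of length $\ell$ is at most $\sqrt{\gamma_r}(\zeta+\kappa b\ell^2)^\ell$. The walks contributing to $\mathbb E(Y^\ell)_{rr}$ end at $r$ with no open edge, and for them $\Phi=\sqrt{\gamma_r}$ again. ∎

To apply the lemma to $W$, fix real $z>S$ and $\varepsilon>0$. The function $h=s[g_z]$ is continuous. By (6), $h<z$ almost everywhere, so $h\le z$ on $\operatorname{supp}\mu$. Thus $\gamma=1/(z+\varepsilon-h)$ is continuous and positive there, and $\gamma\le g_z$ almost everywhere. It follows that

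$$1/\gamma+s[\gamma]\le(z+\varepsilon-h)+h=z+\varepsilon.$$

Take $\gamma_i=\gamma(q_i)$ and $\ell=2\lceil\log^2n\rceil$. Since $s$ is a difference of two product kernels, $\sum_j\mathbb EW_{ij}^2\gamma_j=s[\gamma](q_i)+o(1)$ uniformly in $i$. Moreover $\kappa b\ell^2\to0$. Markov's inequality for $\operatorname{tr}W^\ell$ gives

$$\mathbb P(\|W\|>z+2\varepsilon)\le n\Big(\frac{z+\varepsilon+o(1)}{z+2\varepsilon}\Big)^\ell,$$

which is summable. Letting $z\downarrow S$ and $\varepsilon\downarrow0$, we obtain

$$\limsup_n\|W\|\le S\quad\text{almost surely.}\tag{7}$$

We can now state the phase transition. The function $-e_2^\alpha$ is a series in odd powers of $1/z$ with positive coefficients. It is therefore odd, has negative derivative on $(S,\infty)$, and vanishes at infinity. Set

$$\tau_\alpha=-\lim_{x\downarrow S}\frac1{e_2^\alpha(x)},\qquad\bar M=(\mathcal D(c)-cc^T)M,$$

$$F(z)=\frac1{m_\mu^2}\Big[z^2\langle q\rangle_z^2+e_2^\alpha(z)\Big(z^2\langle q^{2\alpha}\rangle_z-z\int q^{2\alpha}d\mu\Big)\Big].$$

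The eigenvalues $\lambda_1,\dots,\lambda_K$ of $\bar M$ are real, because $\mathcal D(c)-cc^T$ is positive semidefinite. To speak of limits we take $M$ fixed. If it varies with $n$, what follows holds along any subsequence on which it converges.

**Theorem 2 (Phase transition).** *Let Assumption 1 hold with $M$ fixed. Almost surely, for every small enough $\varepsilon>0$, the eigenvalues of $m_\mu^{2\alpha}L_\alpha$ outside $[-S-\varepsilon,S+\varepsilon]$ converge, with multiplicities, to the zeros in $|z|>S$ of*

$$\Delta(z)=F(z)\prod_{i=1}^K\big(1+\lambda_ie_2^\alpha(z)\big).$$

*An isolated eigenvalue corresponds to $\lambda_i$ if and only if $|\lambda_i|>\tau_\alpha$. Its limit is then the unique $\rho_i\in\mathbb R\setminus[-S,S]$ with*

$$\lambda_i=-1/e_2^\alpha(\rho_i).\tag{8}$$

*The factor $F$ does not depend on $M$, and has either no zero or a single pair $\pm\rho_0$.*

*Proof.* By (4) and Weyl's inequality, it suffices to study

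$$H=W+Z\Gamma Z^T,\qquad Z=[V_0,v,y],\qquad\Gamma=M\oplus\begin{bmatrix}0&-1\\-1&0\end{bmatrix}.$$

Let $G=(zI_n-W)^{-1}=\sum_kW^kz^{-k-1}$. By (7), Lemma 1 can be applied term by term. In its notation,

$$x^TGx'\to\delta_{ab}\,c_a\langle ff'\rangle_z\tag{9}$$

locally uniformly in $|z|>S$. In particular,

$$V_0^TGV_0\to-e_2^\alpha(z)(\mathcal D(c)-cc^T),\qquad v^TGv\to-e_2^\alpha(z).$$

The vector $y=Ww$ depends on $W$, but $GW=zG-I_n$ and $WGW=z^2G-zI_n-W$ reduce it to (9):

$$1+v^TGy=z\,v^TGw\to\frac{z\langle q\rangle_z}{m_\mu},\qquad y^TGy\to\frac{z^2\langle q^{2\alpha}\rangle_z-z\int q^{2\alpha}d\mu}{m_\mu^2}.$$

Here we used $v^Tw=1$ and $w^TWw\to0$. Each of $V^TGv$, $V^TGw$ and $V^Tw$ tends to a multiple of $c$, and $(I_K-c1_K^T)c=0$. Hence $V_0^TGv\to0$ and $V_0^TGy\to0$. The limit of $Z^TGZ$ is therefore block diagonal, and

$$\frac{\det(zI_n-H)}{\det(zI_n-W)}=\det(I_{K+2}-Z^TGZ\,\Gamma)\to\det\big(I_K+e_2^\alpha(z)\bar M\big)F(z)=\Delta(z)$$

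locally uniformly, since $F$ is the limit of $(1+v^TGy)^2-(v^TGv)(y^TGy)$.

We have $\Delta(z)\to1$ at infinity and $\|H\|=O(1)$, so Hurwitz's theorem gives the convergence of the eigenvalues. The zeros of $\Delta$ are real because $H$ is symmetric. There are at most $K+2$ of them, because $H$ has at most $\operatorname{rank}(H-W)$ eigenvalues outside $[-\|W\|,\|W\|]$.

The odd function $-1/e_2^\alpha$ maps $(S,\infty)$ onto $(\tau_\alpha,\infty)$ with positive derivative. So the $i$-th factor of the product has one simple zero if $|\lambda_i|>\tau_\alpha$, given by (8), and none otherwise.

Finally, taking $M=0$ gives $\Delta=F$ and $\operatorname{rank}(H-W)\le2$. The even function $F$ thus has at most two zeros. ∎

For positive $\lambda_i$, this is the threshold of [1, Theorem 2]. The formula printed there has $\lambda_i$ and $\rho_i$ interchanged in (8); Section III-A shows that this needs correcting. The possibility of isolated eigenvalues unrelated to the classes, here the zeros of $F$, is already discussed in [3].

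The block structure also separates the two kinds of eigenvectors. Let $u$ be a unit eigenvector of $m_\mu^{2\alpha}L_\alpha$ whose eigenvalue tends to $\rho$, with $|\rho|>S$. Then $u=G(\rho)Z\Gamma Z^Tu+o(1)$. Multiplying by $V_0^T$ gives $(I_K+e_2^\alpha(\rho)\bar M)V_0^Tu\to0$. So the overlap $V_0^Tu$ with the centered class vectors vanishes unless $\rho$ is one of the $\rho_i$ in (8). If $F(\rho)\ne0$, multiplying by $[v,y]^T$ gives $v^Tu\to0$ and $y^Tu\to0$, and then $\|u\|=1$ forces $\liminf_n\|V_0^Tu\|>0$.

## III. EXAMPLES

### A. Homogeneous graphs

Let $\mu=\delta_q$ and $\sigma^2=q^{2-4\alpha}(1-q^2)$. Equation (6) reads $z=1/g_z+\sigma^2g_z$, so $S=2\sigma$, and $F(z)=zg_z$ has no zero. Theorem 2 gives

$$\tau_\alpha=\frac{\sqrt{1-q^2}}q,\qquad\rho_i=\lambda_iq^{2-2\alpha}+\frac{\sigma^2}{\lambda_iq^{2-2\alpha}}.$$

For $\alpha=0$ and large $\lambda_i$ we get $\rho_i\sim q^2\lambda_i$, as Weyl's inequality applied to (4) also requires. The interchanged formula would give $\lambda_i/q^2$.

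### B. The Laplacian normalization

For $\alpha=\frac12$ and any $\mu$ as in Assumption 1, we have $e_2^\alpha(z)=-\langle q\rangle_z$. Hence $F(z)=z\langle q\rangle_z/m_\mu$, which is positive for real $|z|>S$. Every isolated eigenvalue of $L_{1/2}$ therefore comes from an eigenvalue of $\bar M$.

## IV. CONCLUSION

In the dense DCSBM, the spiked approximation of $L_\alpha$ follows from the identity (3) and Hoeffding's inequality. The phase transition needs, in addition, Wigner's moment computation and the one-step bound of Lemma 2. Both (3) and Lemma 2 hold at finite $n$ and do not assume density, so they may also be useful for sparser graphs, which we have not treated.
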